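# The Reproducibility Cost of Loss Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

Equalized Loss (EL) asks a predictor to have nearly the same expected loss on every social group. Khalili, Zhang and Abroshan (2023) compute an optimal deterministic EL predictor for two groups, assuming that neither group is disadvantaged at its own optimum. We ask whether the population determines this predictor: if two teams train on independent samples, how likely are they to obtain nearly the same model? Under that assumption and strong convexity, the probability tends to one. Without it, we determine the best probability that an accurate learner can guarantee, even with unlimited data and computation. For least squares with $d$ features and two groups, it is exactly $1/(d+1)$, and one convex program with a simple rounding step attains it. For $3\le k\le d$ groups, it is $\Theta(1/(kd^2))$, with leading constant $2$ when $1\ll k\ll d$. For logistic regression, it is exponentially small in $d$ already for two groups.

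## 1 Introduction

Learned models inform decisions on loans, admissions and medical care. A person who receives an adverse decision may ask whether the model treats their group fairly. They may also ask whether the same procedure, run on another large sample, would have produced the same model. For well-conditioned least squares it would. Experiments suggest that fairness interventions can destroy this property (Long et al., 2023; Krco et al., 2023).

In this paper, we study the question for Equalized Loss (EL), a notion due to Zhang et al. (2019). Khalili et al. (2023) argue that EL should be enforced by a single model, since a randomized predictor may draw an unfair one. They find the optimal model by a sequence of convex programs. Their guarantee assumes that the model that is best for a group does not leave that group with the higher loss.

This assumption also governs reproducibility. When it fails, equalizing losses can require adding error to the predictions, and many directions may do so equally well. Ties alone are harmless, because a learner can adopt a tie-breaking rule. The problem is to decide how well any such rule can work when the population is known only through samples. To our knowledge, this has not been determined for any fairness constraint.

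Our contributions are the following.

- For least squares with two groups, the best agreement probability that can be guaranteed is **exactly $1/(d+1)$**. We attain it with one convex program and polynomially many samples.
- **A third group costs another factor of order $d$.** For $3\le k\le d$ groups the answer is $\Theta(1/(kd^2))$. It is $(2+o(1))/(kd^2)$ when $1\ll k\ll d$.
- The assumption of Khalili et al. restores agreement probability one for two groups. For exact EL with $4\le k\le d$ groups, its natural extension does not change the order $1/(kd^2)$.
- For logistic regression with two groups, the best probability of agreeing within distance $\rho$ lies between $(\rho/17)^d$ and $(10\rho)^{d-2}$.

All proofs are in the appendix.

## 2 Problem Formulation

A population is a distribution of triples $(X,A,Y)$, with features $X\in\mathbb R^d$, group $A\in\{0,\dots,k-1\}$ and label $Y$. The proportions $p_a=\Pr(A=a)>0$ are fixed and known. Let $L_a(w)$ be the expected loss of the linear predictor $w$ on group $a$. Put $L=\sum_ap_aL_a$ and $\operatorname{gap}(w)=\max_{a,b}(L_a(w)-L_b(w))$. For a fixed $\gamma\in[0,1/4]$, the $\gamma$-EL problem is
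$$\mathrm{OPT}=\min_w L(w)\quad\text{s.t.}\quad \operatorname{gap}(w)\le\gamma. \tag{1}$$

Until Section 5 we use the squared loss. With $Z=(Y,-X)$ and $\bar w=(1,w)$,
$$L_a(w)=\bar w^TM_a\bar w,\qquad M_a=\mathbb E\{ZZ^T\mid A=a\}.$$
Let $\mathcal P(k,d)$ be the class of populations for which (1) is feasible and, for all $a$,
$$\tfrac14I\preceq M_a\preceq4I,\qquad \mathbb E\{\|Z\|^4\mid A=a\}\le48(d+1)^2,\qquad \mathrm{OPT}\le4 .$$
The first condition makes $\|w-w'\|$ equal, within a factor of two, to the root mean square difference between the predictions of $w$ and $w'$. It implies the second condition when $Z$ is a centered Gaussian in each group. Every solution of (1) has $\|\bar w\|^2\le16$.

**Definition 2.1 (Accuracy).** Let $0<\epsilon<1$. A predictor $w$ is *$\epsilon$-good* if $\operatorname{gap}(w)\le\gamma+\epsilon$ and $L(w)\le\mathrm{OPT}+\epsilon$. A *learner* is a possibly randomized map from $n$ i.i.d. samples to $\mathbb R^d$, for some finite $n$. It is *$\epsilon$-accurate* if, on every population in the class, its output is $\epsilon$-good with probability at least $1-\epsilon$.

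**Definition 2.2 (Agreement).** Let $w,w'$ be the outputs of two independent runs of a learner $\mathcal A$ on a population $P$. Define
$$\operatorname{Agr}_\rho(\mathcal A,P)=\Pr(\|w-w'\|\le\rho),$$
$$\alpha_\rho(k,d)=\lim_{\epsilon\to0}\ \sup_{\epsilon\text{-accurate }\mathcal A}\ \inf_{P\in\mathcal P(k,d)}\operatorname{Agr}_\rho(\mathcal A,P),\qquad \alpha(k,d)=\lim_{\rho\to0}\alpha_\rho(k,d).$$

Both limits are monotone. The supremum places no bound on sample size or running time. Without the fairness constraint, strong convexity gives $\alpha=1$. Any smaller value is therefore caused by the constraint.

### 2.1 Existing Stability Notions & Results

**Predictive Multiplicity:** Long et al. (2023) construct sets of equally fair and accurate classifiers that disagree widely. They also give an example in which a fairness constraint creates two optimal thresholds. Cooper et al. (2024) measure the variance of classifiers under resampling. These results concern particular sets of models or particular learners. They do not exclude a learner that always selects the same model.

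**Global Stability and List Replicability:** These notions ask independent runs to return *identical* outputs (Bun et al., 2020; Chase et al., 2023; Dixon et al., 2023). Identical outputs cannot be guaranteed even when estimating the bias of a coin, so they do not isolate the effect of fairness. Definition 2.2 is a metric version, of the kind suggested by Chase et al. (2023). From the last two papers we take the idea of finding a hard distribution by applying a fixed-point argument to the learner. Chase et al. (2024) and Blondal et al. (2026) use Borsuk–Ulam arguments for binary classes. The rounding scheme of Dixon et al. gives agreement of order $1/(kd^2)$ in our setting. We improve on it by a factor of order $d$ for two groups, and prove its order optimal for $3\le k\le d$.

**Replicability and Approximate Reproducibility:** Impagliazzo et al. (2022) let the two runs share a random seed, and Hopkins et al. (2025) study approximate versions of that notion. Our bounds apply to such learners whenever the teams draw their own seeds. Ahn et al. (2022) bound the distance between runs in convex optimization, where the obstructions studied here are absent.

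## 3 Optimal Agreement for Two Groups

Let $w_{G_a}=\arg\min_wL_a(w)$. For $k=2$, the following is Assumption 3.2 of Khalili et al. (2023).

**Assumption 3.1.** $L_a(w_{G_a})\le L_b(w_{G_a})$ for all groups $a,b$.

**Theorem 3.2.** *Let $k=2$, and let each $L_a(w)-c\|w\|^2$ be convex for some $c>0$. Under Assumption 3.1, all $\epsilon$-good predictors lie within $\sqrt{2\epsilon/c}$ of one point.*

On $\mathcal P(2,d)$ we can take $c=1/4$. So under the assumption, every sufficiently accurate learner is reproducible.

To see what happens otherwise, consider the losses
$$L_0(w)=1+\|w\|^2,\qquad L_1(w)=\tfrac34-\gamma+\tfrac54\|w\|^2 .$$
Every unit vector solves (1). A learner could always return the same unit vector on this population. The next theorem shows that it must then fail on a nearby one.

**Theorem 3.3 (Limit on agreement).** *Let $0<\rho\le1$. For every $\epsilon$-accurate learner $\mathcal A$ there is a Gaussian population $P\in\mathcal P(2,d)$ with*
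$$\operatorname{Agr}_\rho(\mathcal A,P)\le\frac1{(d+1)(1-\rho^2/2)^2}+o(1).$$
*On this population, $\operatorname{gap}(0)=\gamma+1/4$. Conditioned on being $\epsilon$-good, the output has mean $o(1)$ and second moment $I/d+o(1)$. The $o(1)$ terms vanish as $\epsilon\to0$, uniformly over learners and sample sizes.*

Even agreement within distance one thus has probability at most about $4/(d+1)$.

Algorithm 1 attains the bound as $\rho\to0$. It starts from the semidefinite relaxation of (1). Classical rank-one decompositions round such relaxations (Sturm and Zhang, 2003), but they need not be stable under perturbation of the input. We use a rounding that has only $d+1$ branches, each of which is continuous. Fix the vertices $\xi_0,\dots,\xi_d$ of a regular simplex in $\mathbb R^d$, scaled so that their mean is $0$ and their second moment is $I$.

> **Algorithm 1** `SimplexEL`
>
> **Input:** empirical moment matrices $\hat M_0,\hat M_1$, and $\epsilon,\gamma$.
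>
> **Parameters:** $\tau=\epsilon/(d+5)$, $\Lambda=6/\tau$, $\kappa=\tau/\Lambda$.
>
> Define $M=p_0\hat M_0+p_1\hat M_1$, $Q=\hat M_1-\hat M_0$, $D(w)=\bar w^TQ\bar w$, and $\Phi(W)=\langle M,W\rangle+\Lambda(|\langle Q,W\rangle|-\gamma)_+$.
>
> 1. Minimize $\Phi(W)+\frac\tau{625}\|W\|_F^2$ subject to $W\succeq0$ and $W_{00}=1$.
> 2. Write the minimizer as $W=\begin{pmatrix}1&c^T\\c&cc^T+C\end{pmatrix}$. Set $u_j=C^{1/2}\xi_j$ and $g=\langle Q,W\rangle-D(c)$.
> 3. If $|g|\le\kappa$, set $i=0$ and $t=0$, and go to the output.
> 4. Set $h_j(t)=\operatorname{sign}(g)\,(D(c+tu_j)-D(c))$ and $t_0=\sqrt{1-\kappa/|g|}$.
> 5. Let $i$ be the least index with $h_i(t_0)\ge|g|-\kappa$.
> 6. Let $t$ be the least positive root of $h_i(t)=|g|-\kappa$.
>
> **Output:** $c+tu_i$.

**Theorem 3.4 (Guarantee of Algorithm 1).** *With $n=\operatorname{poly}(d,1/\epsilon,1/\rho,1/\min_ap_a)$ samples, Algorithm 1 is $\epsilon$-accurate and has $\operatorname{Agr}_\rho\ge(1-\epsilon)^2/(d+1)$ on all of $\mathcal P(2,d)$. Consequently,*
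$$\alpha(2,d)=\frac1{d+1}.$$

**Complexity Analysis.** The algorithm solves one convex program over matrices of order $d+1$, takes one matrix square root, and solves one scalar quadratic equation. It does not need Assumption 3.1.

**Ensembling.** Averaging several runs is a proposed remedy for arbitrariness (Long et al., 2023). On the population of Theorem 3.3, the average of many good outputs is close to $0$. Its gap is therefore close to $\gamma+1/4$, so averaging loses the fairness guarantee.

## 4 Optimal Agreement for Three or More Groups

Problem (1) depends on the population through $J=k(d+1)(d+2)/2$ moments. Rounding these moments before solving (1) gives agreement $1/(J+1)$. Once there is a third group, no learner improves on this by more than a constant factor in the range $k\le d$.

**Theorem 4.1.** *Let $k,d\ge3$.*

1. *For every $\rho>0$, $\alpha_\rho(k,d)\ge1/(J+1)$.*
2. *For $m=\lfloor(d-1)/2\rfloor$ and $\rho\le1/(8m)$,*
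$$\alpha_\rho(k,d)\le\frac{2}{m(m+1)\cos^2(m\rho)}.$$
3. *For $\rho<1/6$ and every integer $1\le K\le k-24$ with $2K\le d-8$,*
$$\alpha_\rho(k,d)\le\Big[K\binom{d-2K-6}{2}\Big]^{-1}.$$

**Corollary 4.2.** *For $3\le k\le d$, $\alpha(k,d)=\Theta(1/(kd^2))$, with absolute constants. If $k\to\infty$ and $k/d\to0$, then $\alpha(k,d)=(2+o(1))/(kd^2)$.*

In part 2, the optimal predictors form about $d/2$ circles. We rotate the planes of these circles while adjusting their costs. A topological argument forces the learner to spread its output over all the circles, and over order $d$ places on a typical circle. In part 3, nearly every one of the $J$ moments controls the cost of its own candidate predictor.

The protection given by Assumption 3.1 is also special to two groups.

**Theorem 4.3.** *Let $\gamma=0$, and restrict $\mathcal P(k,d)$ to populations satisfying Assumption 3.1. Then $\alpha(3,d)\le1/d$ for $d\ge2$, and $\alpha(k,d)=\Theta(1/(kd^2))$ for $4\le k\le d$.*

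## 5 Beyond the Squared Loss

Let $Y\in\{\pm1\}$, $\ell(z)=\log(1+e^{-z})$ and $L_a(w)=\mathbb E\{\ell(Yw^TX)\mid A=a\}$. Consider the two-group populations with the following properties:

- $\mathbb E\{\|X\|^2\mid A=a\}\le d$ for both groups;
- each $L_a$ is strictly convex and has a minimizer;
- problem (1) has a solution of norm at most $4$.

Define $\alpha^{\log}_\rho(d)$ for this class as in Definition 2.2.

**Theorem 5.1.** *For $d\ge3$ and $0<\rho\le1/10$,*
$$(\rho/17)^d\le\alpha_\rho^{\log}(d)\le(10\rho)^{d-2}.$$

The left-hand side is achieved by every distribution on the ball of radius $4$. In the worst case, an accurate EL logistic learner is therefore little more reproducible than a random point.

**Limitations.** The results are worst-case, and the hard population depends on the learner and its sample size. We do not claim that typical datasets are hard, and we report no experiments. The leading constant for fixed $k\ge3$ remains open. Part 2 of Theorem 4.1 uses a radius of order $1/d$, whereas the other bounds hold at constant radius. The learners in Theorems 4.1 and 5.1 are not claimed to be computationally efficient.

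## 6 Conclusion

We determined how reproducibly a model can be learned under Equalized Loss. For two groups, the assumption that makes the problem solvable by convex programs also makes the fair model stable under retraining. Without it, the best guaranteed agreement for least squares is $1/(d+1)$ for two groups and of order $1/(kd^2)$ for $3\le k\le d$ groups. For logistic regression it is exponentially small. More data does not remove these costs.

## A Appendix

### A.1 Notes on the Results Used

Besides textbook theorems such as Brouwer's and Sion's, we use two facts.

**Rounding** (Dixon et al., 2023). For all $J$ and $\delta>0$ there is a map $\mathbb R^J\to\mathbb R^J$ with the following property. For every $\theta$, it sends the $\ell_\infty$ ball of radius $\delta/(2J)$ around $\theta$ to at most $J+1$ points, each within $\delta$ of $\theta$ in $\ell_\infty$.

**Flags** (Fulton, 1997, §10.2). Let $\mathrm{Fl}_m$ be the manifold of ordered $m$-tuples of orthogonal complex lines in $\mathbb C^m$. Let $\mathcal L_j$ be the line bundle whose fiber is the $j$-th line. Then $\prod_jc_1(\mathcal L_j)^{m-j}$ generates $H^{m(m-1)}(\mathrm{Fl}_m;\mathbb Z)\cong\mathbb Z$.

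### A.2 Proofs

We first show that a quadratic program on a sphere can be embedded in an EL problem.

A *sphere family* consists of a compact metric space $T$, a continuous function $v:T\to\mathbb R$, and polynomials $f_\theta,g_{\theta,1},\dots,g_{\theta,r}$ of degree at most two on $\mathbb R^{d'}$, with coefficients continuous in $\theta\in T$. We require that, for each $\theta$, some unit vector satisfies $f_\theta\le v(\theta)$ and $g_{\theta,i}=0$ for all $i$. Put
$$\operatorname{Sol}(\theta)=\{z:\ \|z\|=1,\ f_\theta(z)\le v(\theta),\ g_{\theta,i}(z)\ge0\text{ for all }i\}.$$
We identify $\mathbb R^{d'}$ with the first $d'$ coordinates of $\mathbb R^d$.

**Lemma A.1.** *Fix a sphere family with $r\le k-2$ and $d'\le d$, and let $\beta>0$. There are $\epsilon\in(0,\beta]$ and Gaussian populations $P_\theta\in\mathcal P(k,d)$, continuous in total variation, with the following property. Every $\epsilon$-good predictor for $P_\theta$ lies within $\beta$ of $\operatorname{Sol}(\theta')$ for some $\theta'$ within $\beta$ of $\theta$.*

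**Proof.** Add zero polynomials so that $r=k-2$, and drop the subscript $\theta$. Write $w=(z,z^\perp)$ and $q=\|z\|^2-1$. For small $\eta>0$, set
$$L_0=1+\|w\|^2+\eta\Big(f-\sum_{a\ge2}p_ag_{a-1}\Big),$$
$$L_1=L_0-\gamma+q/4,\qquad L_a=L_0-\gamma+\eta g_{a-1}\quad(a\ge2). \tag{2}$$
At $\eta=0$, the corresponding matrices $M_a$ have eigenvalues in $[1/2,5/4]$. For small $\eta$ they have eigenvalues in $[1/4,4]$, uniformly in $\theta$. Let $Z\sim N(0,M_a)$ in group $a$.

With $c=2-(1-p_0)\gamma$, we have
$$L=c+(1+p_1/4)q+\|z^\perp\|^2+\eta f .$$
The unit vector in the definition of the family has gap $\gamma$. Hence $\mathrm{OPT}\le c+\eta v\le4$, and $P_\theta\in\mathcal P(k,d)$.

Let $\epsilon=\eta^2$, and let $w$ be $\epsilon$-good. Then $L(w)\le5$, so $\|\bar w\|^2\le20$ and $f(z)$ is uniformly bounded. The inequalities $L_0-L_a\le\gamma+\epsilon$ give $q\ge-4\epsilon$ and $g_i\ge-\eta$. Also,
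$$(1+p_1/4)q+\|z^\perp\|^2+\eta f\le\eta v+\epsilon .$$
It follows that $f\le v+6\eta$, $|q|=O(\eta)$ and $\|z^\perp\|^2=O(\eta)$. The pairs $(\theta,w)$ obeying these bounds and $g_i\ge-\eta$ form compact sets. As $\eta\to0$, these sets decrease to $\{(\theta,z):z\in\operatorname{Sol}(\theta)\}$, so they eventually lie in its $\beta$-neighborhood. ∎

For a fixed $\epsilon$-accurate learner, let $\mu_\theta$ be the law of its output on $P_\theta$. Since $n$ is finite, $\mu_\theta$ is continuous in total variation. Conditioning on the first run gives
$$\operatorname{Agr}_\rho\le\epsilon+\sup_{w\ \epsilon\text{-good}}\mu_\theta(B(w,\rho)), \tag{3}$$
where $B(w,\rho)$ is the closed ball.

**Proof [Theorem 3.2].** Let $D=L_1-L_0$. For $\lambda\in[-p_1,p_0]$, the function $L+\lambda D$ is a convex combination of $L_0$ and $L_1$. Its minimizer $w_\lambda$ is continuous in $\lambda$. Assumption 3.1 says that $D(w_{p_0})\le0\le D(w_{-p_1})$.

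There is a $\lambda$ with $|D(w_\lambda)|\le\gamma$ and $\lambda D(w_\lambda)=|\lambda|\gamma$. Take $\lambda=0$ if $|D(w_0)|\le\gamma$, and use the intermediate value theorem otherwise. For an $\epsilon$-good $w$,
$$(L+\lambda D)(w)\le L(w_\lambda)+\epsilon+|\lambda|(\gamma+\epsilon)\le(L+\lambda D)(w_\lambda)+2\epsilon .$$
Strong convexity gives $c\|w-w_\lambda\|^2\le2\epsilon$. ∎

**Proof [Theorem 3.3].** Let $T$ be the set of positive semidefinite matrices of order $d+1$ and trace one, with the Frobenius metric. Put
$$\psi(z)=\frac{(1,\sqrt d\,z)}{\sqrt{d+1}},\qquad f_\theta(z)=\psi(z)^T\theta\,\psi(z),\qquad v=\frac1{d+1}.$$
On the unit sphere, $\|\psi\|=1$ and $\psi\psi^T$ has average $I/(d+1)$. So $f_\theta$ has average $v$, and this is a sphere family with $r=0$. Apply Lemma A.1 with a small $\beta$.

Let $\hat w=w/\|w\|$, with any fixed unit vector used when $w=0$. By Brouwer's theorem, some $\theta\in T$ satisfies
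$$\theta=\int\psi(\hat w)\psi(\hat w)^T\,d\mu_\theta(w).$$
If $w$ is $\epsilon$-good, then $\|w-\hat w\|\le\beta$, and $\hat w$ is within $2\beta$ of $\operatorname{Sol}(\theta')$ for some $\theta'$ within $\beta$ of $\theta$. Hence $f_\theta(\hat w)\le v+5\beta$. For all other $w$, $f_\theta(\hat w)\le1$. Therefore
$$\operatorname{tr}\theta^2=\int f_\theta(\hat w)\,d\mu_\theta\le\frac1{d+1}+6\beta. \tag{4}$$

As in the bound of Welch (1974), $\operatorname{tr}\theta^2=\mathbb E\langle\psi(\hat w),\psi(\hat w')\rangle^2$ for independent runs. Moreover, $\langle\psi(\hat w),\psi(\hat w')\rangle\ge1-\|\hat w-\hat w'\|^2/2$. Markov's inequality gives
$$\operatorname{Agr}_\rho\le\frac{1/(d+1)+6\beta}{(1-(\rho+2\beta)^2/2)^2}+2\beta .$$

Inequality (4) also gives $\|\theta-I/(d+1)\|_F^2\le6\beta$. So $\mathbb E\hat w\to0$ and $\mathbb E\hat w\hat w^T\to I/d$ as $\beta\to0$. The same limits hold for $w$ conditioned on being good. Finally, (2) gives $\operatorname{gap}(0)=\gamma+1/4$. ∎

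To prove Theorem 3.4 we need two lemmas. Let $\Phi^*$ be the minimum of $\Phi$ over $W\succeq0$ with $W_{00}=1$. Call an input of Algorithm 1 *regular* if $\frac15I\preceq\hat M_a\preceq5I$ and $\Phi^*\le5$.

**Lemma A.2.** *Algorithm 1 is well defined. On a regular input, $\operatorname{tr}W\le30$, and the output satisfies $|D(w)|\le\gamma+2\tau$ and $\bar w^TM\bar w\le\Phi^*+(d+3)\tau$.*

**Proof.** The $u_j$ have mean zero, and the average of $\bar w\bar w^T$ over the points $w=c+u_j$ is $W$. So the average of $h_j(t)$ over $j$ is $|g|t^2$, which equals $|g|-\kappa$ at $t_0$. Hence $i$ exists and $t\le t_0<1$. Put $s=\langle Q,W\rangle$. In both cases of the algorithm, $|D(w)-s|\le\kappa$.

On a regular input, a minimizer of $\Phi$ has trace at most $25$. Comparing $W$ with it gives $\Phi(W)\le\Phi^*+\tau\le6$. Thus $\operatorname{tr}W\le30$ and $|s|\le\gamma+\tau$, which proves the bound on $D(w)$.

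We have $\Phi(W')=\max_{|\lambda|\le\Lambda}\{\langle M+\lambda Q,W'\rangle-|\lambda|\gamma\}$ for every $W'$. By Sion's minimax theorem, some $\lambda\in[-\Lambda,\Lambda]$ satisfies
$$S(x):=\bar x^T(M+\lambda Q)\bar x-|\lambda|\gamma-\Phi^*\ge0\qquad\text{for all }x\in\mathbb R^d.$$
The average of $S(c+u_j)$ over $j$ is
$$\bar S=\langle M,W\rangle+\lambda s-|\lambda|\gamma-\Phi^*\le\Phi(W)-\Phi^*\le\tau .$$
A nonnegative quadratic is convex. Since $S(c+u_j)\le(d+1)\tau$ for each $j$, and $w$ lies in the convex hull of these points, $S(w)\le(d+1)\tau$. From $\bar S\ge0$ we get $|\lambda|\gamma-\lambda s\le\tau$. Therefore
$$\bar w^TM\bar w=\Phi^*+S(w)+|\lambda|\gamma-\lambda D(w)\le\Phi^*+(d+1)\tau+\tau+\Lambda\kappa ,$$
and $\Lambda\kappa=\tau$. ∎

**Lemma A.3.** *Suppose two regular inputs differ by at most $\delta\le1$ in operator norm and lead to the same index $i$. Then their outputs differ by at most $\operatorname{poly}(d/\epsilon)\,\delta^{1/16}$.*

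**Proof.** Primes refer to the second input. On positive semidefinite matrices of trace at most $30$, $|\Phi-\Phi'|\le30(1+2\Lambda)\delta$. Adding the two strong convexity inequalities for step 1 gives
$$\tfrac\tau{625}\|W-W'\|_F^2\le30(1+2\Lambda)\delta .$$
Also $\|C^{1/2}-C'^{1/2}\|\le\|C-C'\|^{1/2}$ in operator norm. So $c$, $u_i$, $g$, and the function $x\mapsto D(c+xu_i)-D(c)$ on $[0,1]$ each change by at most $\zeta=\operatorname{poly}(d/\epsilon)\,\delta^{1/4}$.

Since $\|u_i\|\le\sqrt{30d}$, it suffices to show $|t-t'|\le\zeta^{1/4}/\sqrt\kappa$. We may assume $\zeta<1$ and $t<t'$. There are two cases.

- If $|g'|-\kappa\le\sqrt\zeta$, then $t'\le t_0'\le\zeta^{1/4}/\sqrt\kappa$.
- Otherwise $|g|>\kappa$, and $g,g'$ have the same sign. The polynomial $r(x)=|g'|-\kappa-h_i'(x)$ has degree at most two, is positive on $[0,t')$, and vanishes at $t'$. So $r(x)=(1-x/t')\,l(x)$, where $l$ is affine, $l(0)>\sqrt\zeta$ and $l(t')\ge0$. Hence
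$$r(t)\ge\sqrt\zeta\,(1-t/t')^2\ge\sqrt\zeta\,(t'-t)^2.$$
On the other hand, $h_i(t)=|g|-\kappa$ gives $r(t)\le2\zeta$. So $t'-t\le\sqrt2\,\zeta^{1/4}\le\zeta^{1/4}/\sqrt\kappa$. ∎

**Proof [Theorem 3.4].** Choose an inverse polynomial $\delta\le\tau/(50\Lambda)$ for which Lemma A.3, applied with $2\delta$, gives distance at most $\rho$. Given $n_a$ samples from group $a$, we have $\mathbb E\|\hat M_a-M_a\|_F^2\le48(d+1)^2/n_a$. So for polynomial $n$, the event $E$ that $\|\hat M_a-M_a\|\le\delta$ for both groups has probability at least $1-\epsilon$.

On $E$, evaluate $\Phi$ at $\bar w\bar w^T$ for a solution $w$ of (1). This gives
$$\Phi^*\le\mathrm{OPT}+(16+32\Lambda)\delta\le\mathrm{OPT}+\tau ,$$
so the input is regular. By Lemma A.2, the output has empirical loss at most $\mathrm{OPT}+(d+4)\tau\le5$. Thus it has $\|\bar w\|^2\le25$, and its true and empirical group losses differ by at most $25\delta\le\tau/2$. It is therefore $\epsilon$-good.

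Let $\pi_i$ be the probability that $E$ holds and the index is $i$. By Lemma A.3 and Cauchy–Schwarz,
$$\operatorname{Agr}_\rho\ge\sum_i\pi_i^2\ge\frac{(1-\epsilon)^2}{d+1}.$$
Together with Theorem 3.3, this determines $\alpha(2,d)$. ∎

**Proof [Theorem 4.1, part 1].** Let $\delta=\epsilon/(64(d+1))$. Take enough samples to estimate all $J$ moments within $\delta/(2J)$ with probability $1-\epsilon$, and apply the rounding map of Section A.1. On this event there are at most $J+1$ possible results. For each of them, the rounded group losses are within $\epsilon/4$ of the true ones on $\{\|\bar w\|^2\le16\}$.

Minimize the rounded $L$ over this set, subject to rounded gap at most $\gamma+\epsilon/2$. Break ties by a fixed rule, and return $0$ if the program is infeasible. On the event above, every solution of (1) is feasible, so the output is $\epsilon$-good. Two runs coincide with probability at least $(1-\epsilon)^2/(J+1)$. ∎

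**Proof [Theorem 4.1, part 2].**

**Step 1: a family whose solutions lie near circles.** Write $z=(u,s)\in\mathbb C^m\times\mathbb R$. For $F\in\mathrm{Fl}_m$, let $\Pi_j$ be the orthogonal projection onto its $j$-th line. Put $s_j=j/(2m)$ and define the real quadratics
$$y_j=\frac{\|\Pi_ju\|^2}{1-s_j^2},\qquad g=\sum_js_jy_j-s,\qquad f_0=\sum_jy_j-1+2g .$$
On the unit sphere, $\sum_j(1-s_j^2)y_j=1-s^2$. Expanding gives
$$(1+s^2)f_0=\sum_jy_j(s-s_j)^2+2(1+s+s^2)g .$$
So $f_0\ge0$ on the part of the sphere where $g\ge0$. Equality forces $g=0$, $\sum_jy_j=1$, and $y_j(s-s_j)=0$ for all $j$. It therefore holds exactly on the circles
$$C_j(F)=\{(u,s_j):\ u=\Pi_ju,\ \|u\|^2=1-s_j^2\}.$$
These have radius at least $\sqrt3/2$ and mutual distance greater than $1$. On $C_j$, the vector $y$ is the $j$-th unit vector.

Let $T=\mathrm{Fl}_m\times[-1,2]^m$. For $\theta=(F,x)$ and a small $\tau>0$, put
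$$f_\theta=f_0+\tau\sum_jx_jy_j,\qquad v=\tau\min_jx_j .$$
This is a sphere family with the single constraint $g$. Since $\sum_jy_j\le4/3$ on the sphere, every point of $\operatorname{Sol}(\theta)$ satisfies $0\le f_0\le4\tau$ and $\sum_jx_jy_j\le\min_jx_j$.

Fix $\beta\le1/8$. Take $\tau$ small, and then apply Lemma A.1 with a small enough tolerance. By compactness, we obtain $\epsilon\le\beta$ and the following property.

$(*)$ Every $\epsilon$-good predictor for $P_{F,x}$ is within $\beta$ of a circle $C_j(F)$ with $x_j\le\min_ix_i+\beta$.

**Step 2: choosing the population.** Let $\varphi_j(w)\in[0,1]$ be a continuous function of $\operatorname{dist}(w,C_j(F))$, equal to $1$ up to distance $1/4$ and to $0$ from distance $1/2$ on. These functions have disjoint supports. On the support of $\varphi_j$, the unit vector $\omega_j(w)=\Pi_ju/\|\Pi_ju\|$ is defined. Put $n_j=m-j+1$ and
$$\pi_j=\int\varphi_j\,d\mu_{F,x},\qquad \sigma_{j,l}=\int\varphi_j\,\omega_j^{\otimes l}\,d\mu_{F,x}\quad(1\le l<n_j).$$
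Then $\big(\sigma,(x_j-\pi_j/n_j)_j\big)$ is a continuous section over $T$ of the bundle $E\oplus\mathbb R^m$, where
$$E=\bigoplus_{j}\bigoplus_{l=1}^{m-j}\mathcal L_j^{\otimes l}.$$

We show that this section has a zero. The argument is of the type used for Borsuk–Ulam theorems on Stiefel manifolds (Fadell and Husseini, 1988). By Section A.1, the Euler class
$$e(E)=\prod_j(m-j)!\;c_1(\mathcal L_j)^{m-j}$$
is nonzero. For $t\in[0,1]$, the section $\big(t\sigma,(x_j-t\pi_j/n_j)_j\big)$ does not vanish on $\partial T$, because $t\pi_j/n_j\in[0,1]$. So all these sections have the same relative Euler class in $H^*(T,\partial T)$. At $t=0$, this class is the cross product of $e(E)$ with a generator of the top cohomology of the cube relative to its boundary. It is nonzero by the Künneth formula. A nowhere vanishing section has relative Euler class zero, so the section at $t=1$ vanishes at some $(F,x)$.

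**Step 3: bounding the agreement.** At this zero, $\sum_jn_jx_j=\sum_j\pi_j\le1$. Hence $\min_jx_j\le1/N$, where $N=\sum_jn_j=m(m+1)/2$.

Let $w$ be $\epsilon$-good, with $j$ as in $(*)$. For $w'$ in the support of $\varphi_j$, write $\omega_j(w')=e^{\mathrm i\vartheta(w')}\omega_j(w)$ with $|\vartheta|\le\pi$. Since $\sigma_{j,l}=0$ for $1\le l<n_j$, integrating the Fejér kernel gives
$$\int\varphi_j\Big|\sum_{l=0}^{n_j-1}e^{\mathrm il\vartheta}\Big|^2d\mu_{F,x}=n_j\pi_j=n_j^2x_j .$$
On $B(w,\rho)$ we have $\varphi_j=1$. We also have $|\vartheta|\le2\rho$ there, because $\|\Pi_ju\|\ge0.74$ at $w$. So on this ball the modulus of the sum is at least
$$\sum_{l=0}^{n_j-1}\cos\big((l-\tfrac{n_j-1}2)\vartheta\big)\ge n_j\cos(m\rho).$$
Thus $\mu_{F,x}(B(w,\rho))\le(1/N+\beta)/\cos^2(m\rho)$. Apply (3) and let $\beta\to0$. ∎

**Proof [Theorem 4.1, part 3].** Let $m=d-2K-6$. Use variables $u\in\mathbb R^m$, $y,t\in\mathbb R^K$, scalars $s_1,s_2,s_3,r_1,r_2$, and one slack scalar. Let $z\in\mathbb R^d$ be their concatenation divided by $3$. Impose the eleven equations
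$$r_1=s_1^2,\qquad r_2=s_2^2,\qquad\sum_{j=1}^m(j/m)^lu_j^2=\frac{s_1^l+s_2^l}2\quad(0\le l\le4),$$
$$\sum_{a=1}^K(a/K)^ly_a^2=s_3^l\quad(0\le l\le2),\qquad\sum_{a=1}^Ky_a=1 .$$
They have degree at most two once $s_i^3$ and $s_i^4$ are written as $s_ir_i$ and $r_i^2$.

The first line implies $\sum_ju_j^2(j/m-s_1)^2(j/m-s_2)^2=0$. Together with the cases $l=0,1$, this forces $u=\pm e_i$ or $u=(\pm e_i\pm e_j)/\sqrt2$ with $i<j$. Likewise, the second line forces $y=e_a$ for some $a$. Each such pair $(u,y)$ solves the equations with the five scalars in $[0,1]$.

Let $N=K\binom m2$ and $T=[0,1]^N$, with coordinates $x_{ija}$ for $i<j$ and $a\le K$. With $c=1/(2\sqrt K)$, add the $K$ constraints
$$t_a\ge2c\sum_{i<j}(x_{ija}-2)u_iu_j ,$$
and put $f=\sum_at_ay_a$ and $v=c(\min x-2)<0$. Writing each equation as two inequalities gives $K+22\le k-2$ constraints.

To check that this is a sphere family, take a triple with $x_{ija}=\min x$. Set $u=(e_i+e_j)/\sqrt2$ and $y=e_a$, and make all constraints tight. Then $f=v$ and $\|t\|\le1$. The variables other than the slack have squared norm at most $8$, so the slack can make $\|z\|=1$.

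Conversely, $f\le v$ forces every point of $\operatorname{Sol}(x)$ into a set
$$Z_{ija}=\{z:\ u=\pm(e_i+e_j)/\sqrt2,\ y=e_a\}\quad\text{with }x_{ija}=\min x .$$
These sets are at least $1/3$ apart, so their open $1/6$-neighborhoods $U_{ija}$ are disjoint.

Apply Lemma A.1 with $\beta<1/6-\rho$. Brouwer's theorem gives $x$ with $x_{ija}=\mu_x(U_{ija})$ for all triples, and so $\min x\le1/N$. For an $\epsilon$-good $w$, the ball $B(w,\rho)$ lies in some $U_{ija}$ with $x_{ija}\le\min x+2\beta$. By (3), $\operatorname{Agr}_\rho\le1/N+3\beta$. ∎

**Proof [Corollary 4.2].** Part 1 gives the lower bounds on $\alpha$. For the upper bound, use part 2 when $k<48$, and part 3 with $K=\lfloor k/4\rfloor$ when $48\le k\le d$. For the leading constant, use part 3 with $K=k-24$. ∎

**Proof [Theorem 4.3].** Part 1 of Theorem 4.1 holds on any subclass. For the upper bounds, it suffices to show that Lemma A.1 holds under Assumption 3.1 at the cost of one more group and one more feature. The proofs of Theorems 3.3 and 4.1 then apply.

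Take $L_0,\dots,L_{k-1}$ from (2), with $\gamma=0$ and any proportions, and put $L_k=L_0$. Add a coordinate $y$ and set
$$L_a'(w,y)=L_a(w)+(b_ay-1)^2 .$$
Here $b_0=1$, $b_1=8/5$, $b_k=-1$, and the remaining $b_a$ are distinct points of $(-1.1,-1)$.

First let $\eta=0$. Put $c_1=3/4$, and $c_a=1$ for $a\ne1$. The new moment matrices are diagonal except for the block
$$\begin{pmatrix}c_a+1&-b_a\\-b_a&b_a^2\end{pmatrix},$$
whose eigenvalues lie in $[0.38,3.81]$. Group $a$ has optimum $(0,1/b_a)$. At this point, for $a'\neq a$,
$$L_{a'}'-L_a'=c_{a'}-c_a+(b_{a'}/b_a-1)^2>0 .$$
Indeed, $c_{a'}<c_a$ only for $a'=1$, and then the square is at least $0.36$. So for small $\eta$, uniformly in $\theta$, the eigenvalue bounds and Assumption 3.1 hold.

Since $\gamma=0$, all group losses are equal at a feasible point. Setting $y=0$ therefore gives $\mathrm{OPT}'\le\mathrm{OPT}+1\le3+O(\eta)$. If $(w,y)$ is $\epsilon$-good, then $4|y|=|L_0'-L_k'|\le\epsilon$. Each added term is then within $\epsilon$ of $1$, so $w$ is $3\epsilon$-good for the original population. Taking $\epsilon=\eta^2/3$ and $\eta$ small gives the conclusion of Lemma A.1. ∎

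To prove Theorem 5.1 we need one more lemma. For a finite nonnegative measure $\nu$, write $h_\nu(w)=\int\ell(w^Tv)\,d\nu(v)$.

**Lemma A.4.** *Let $t_*,r>0$ and $S=\{(t_*,u)\in\mathbb R\times\mathbb R^{d-1}:\|u\|=r\}$. The functions $h_\nu+\text{constant}$, with $\nu\geq 0$ supported on the unit ball, are dense in $C(S)$.*

**Proof.** Their closure $\mathcal C$ is a convex cone. Fix $v$ in the unit ball and write $h_v(w)=\ell(w^Tv)$. Let $R$ range over the orthogonal maps of the last $d-1$ coordinates. The Haar average of $h_{Rv}$ is constant on $S$. So for a neighborhood $U$ of the identity,
$$-\int_Uh_{Rv}\,dR=\int_{U^c}h_{Rv}\,dR-\text{constant}\in\mathcal C .$$
Normalizing and shrinking $U$ gives $-h_v\in\mathcal C$. Hence $\mathcal C$ contains the closed linear span of the $h_v$.

The rest is the argument of Leshno et al. (1993). This span contains $\ell(b+\lambda e^Tu)$ for every unit vector $e$ and all small $b,\lambda$. Taking limits of divided differences in $\lambda$, it contains $\ell^{(j)}(b)(e^Tu)^j$. Since $\ell$ is analytic and not a polynomial, $b$ can be chosen with $\ell^{(j)}(b)\ne0$. Powers of linear forms span all polynomials, which are dense in $C(S)$. ∎

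**Proof [Theorem 5.1].** For the lower bound, the empirical group losses converge uniformly on the ball of radius $4$, at expected rate $O(\sqrt{d/n_a})$ (Bartlett and Mendelson, 2002). So minimizing empirical loss on this ball, subject to empirical gap at most $\gamma+\epsilon/2$, is $\epsilon$-accurate for large $n$. The ball splits into at most $(17/\rho)^d$ sets of diameter at most $\rho$, and Cauchy–Schwarz gives the bound. We prove the upper bound in three steps.

**Step 1: a sphere of optimal predictors.** We specify the law of $V=YX$, with $Y$ an independent uniform sign. Write $w=(t,u)$.

In group 1, let $V=e_1$ with probability $3/4$ and $V=-e_1$ otherwise. Its loss $B_1(t)$ is strictly convex and is minimized at $t_*=\log3$, where $B_1(t_*)=\ell(t_*)+t_*/4$.

In group 0, let $V=(1,\xi)$ with $\xi\sim N(0,I)$. Its loss is $B_0(t,\|u\|)=\mathbb E\,\ell(t+\|u\|G)$, with $G$ standard normal. This is $1$-Lipschitz in $t$ and increases strictly to infinity in $\|u\|$.

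Since $\gamma<t_*/4$, there is a unique $r>0$ with $B_0(t_*,r)=B_1(t_*)-\gamma$. The bounds $\ell(z)\ge(-z)_+$ and $\ell''\le1/4$ give
$$\frac r{\sqrt{2\pi}}-\frac{t_*}2\le B_0(t_*,r)\le\ell(t_*)+\frac{r^2}8 ,$$
so $2/5<r<3$. Let $S$ be as in Lemma A.4. Choose a maximal set $w_1,\dots,w_N\in S$ with mutual distances greater than $4\rho$. The balls of radius $4\rho$ around these points cover $S$, and $S$ projects onto a $(d-2)$-dimensional ball of radius $r$. Hence $N\ge(10\rho)^{-(d-2)}$.

**Step 2: perturbing the population.** Fix $\beta\le1/6$, and let $\psi_j(w)=(1-\|w-w_j\|/\rho)_+$. By Lemma A.4, choose $\nu_j$ such that $h_{\nu_j}$ is within $\beta/(2N)$ of $-\psi_j$ on $S$, up to a constant. Let $\kappa=1+2\sum_j\nu_j(\mathbb R^d)$.

For $x\in[0,1]^N$, let $\nu_x$ be $\kappa^{-1}\sum_j(2-x_j)\nu_j$, completed to a probability measure by a positive multiple of $N(0,I_d)$. Write $h_x=h_{\nu_x}$. This function is nonnegative, $\sqrt d$-Lipschitz, strictly convex and coercive. The Gaussian part is constant on $S$. So on $S$, up to a constant, $\kappa h_x$ is within $\beta$ of
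$$\Psi_x=\sum_j(x_j-2)\psi_j .$$

Let $P_x$ draw $V$ from $\nu_x$ with probability $\eta$ in each group, and as in Step 1 otherwise. Then $L_a=(1-\eta)B_a+\eta h_x$, and $D=L_1-L_0$ does not depend on $x$. The set $S_\eta=\{t=t_*,\ D=\gamma\}$ is a sphere that tends to $S$ as $\eta\to0$.

Let $\epsilon=\eta^2$, and let $w$ be $\epsilon$-good. Since $L=L_1-p_0D$ and $S_\eta$ is feasible,
$$(1-\eta)\big(B_1(t)-B_1(t_*)\big)+p_0\big(\gamma+\epsilon-D(w)\big)+\eta h_x(w)\le\eta\min_{S_\eta}h_x+2\epsilon .$$
All three terms on the left are nonnegative. As $\eta\to0$, uniformly in $x$ and $w$, we get $t\to t_*$ and $D(w)\to\gamma$, and hence $\|u\|\to r$. We also get $h_x(w)\le\min_Sh_x+o(1)$. In particular, the solutions of (1), which exist by coercivity, have norm at most $4$. So $P_x$ belongs to the class.

**Step 3: the fixed point.** For small $\eta$, every $\epsilon$-good $w$ is within $\rho/2$ of a point $w^\circ\in S$ with
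$$\Psi_x(w^\circ)\le\min x-2+3\beta .$$
The $\psi_j$ have disjoint supports, so some $j$ satisfies $(2-x_j)\psi_j(w^\circ)\ge2-\min x-3\beta$. This gives $x_j\le\min x+3\beta$ and $\psi_j(w^\circ)\ge1-3\beta\ge1/2$. Hence $\|w-w_j\|\le\rho$.

The output law $\mu_x$ is continuous in total variation. By Brouwer's theorem, there is an $x$ with $x_j=\mu_x(B(w_j,2\rho))$ for all $j$. These balls are disjoint, so $\min x\le1/N$. As in (3), $\operatorname{Agr}_\rho\le1/N+3\beta+\epsilon$. Letting $\eta$ and then $\beta$ tend to zero completes the proof. ∎
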